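# On Superadditive Lifting for Integer Packing Sets: A General Procedure That Almost Preserves Integrality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Superadditive functions enable one to lift many variables into a cutting plane at once. Letchford and Souli discovered that cover inequalities have a non-dominated superadditive lifting function that is half-integral, and integer-valued almost everywhere. We show that such a function exists for up-lifting *any* valid inequality with integer coefficients for a finite integer packing set, with any number of constraints. Indeed, a simple recursion turns any integer-valued superadditive lifting function into a non-dominated one that is half-integral, and fractional at only finitely many points. For a single constraint and a tight inequality, we (i) implement the recursion in pseudo-polynomial time, (ii) give a sharp bound on the number of fractional points, (iii) characterise the minimal covers for which such points can be avoided, and (iv) prove an analogue for bounded mixed-integer sets.

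**Keywords:** superadditive lifting; knapsack problems; lifted cover inequalities; polyhedral combinatorics

## 1 Introduction

*Lifting* extends a valid inequality for an integer program, called the *seed*, to further variables. If the exact lifting function of the seed is superadditive, all of the new coefficients can be read off from it [15]. Usually it is not, and one replaces it with a superadditive lower bound, preferably one that is *non-dominated* [6]. Such bounds have mostly been found by hand, for one family of seeds at a time.

When the seed and the variables are integral, the exact lifting function is an integer-valued step function. The classical non-dominated bound for cover inequalities [6] loses this property, because it replaces steps with ramps. Letchford and Souli [7] found, to their surprise, that cover inequalities also have a non-dominated bound that is half-integral, and integer-valued almost everywhere. Their construction depends on the special structure of a cover.

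This raises a natural question, which does not seem to have been asked: *which other seeds have a lifting function of this kind?* We show that, for up-lifting over finite integer packing sets, all seeds with integer coefficients do. Our results are as follows.

- For any number of constraints, every integer-valued superadditive lifting function can be strengthened to a non-dominated one that is half-integral and has finitely many fractional points. The new function is given by an explicit recursion (Theorem 1).

- For one constraint and a tight seed with right-hand side $\pi_0$, the new function can be computed from the exact lifting function in $O(\pi_0^2)$ time (Theorem 2). It has at most $\lceil \pi_0/2\rceil$ fractional points. For some covers, every non-dominated function has at least that many (Proposition 2).

- An explicit criterion decides whether a minimal cover has a non-dominated function with no fractional point at all (Theorem 3).

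- For one constraint, a tight seed and bounded variables, some of them continuous, there is a non-dominated piecewise linear function that uses only the slopes of the exact lifting function (Theorem 4).

Earlier work is recalled in Section 2. Section 3 gives the general procedure, and Section 4 treats the case of one constraint. Section 5 deals with continuous variables, and explains why the integrality result fails for down-lifting.

We use the following notation. The matrix $A\in\mathbb{R}_+^{m\times n}$ and the non-zero vector $b\in\mathbb{R}_+^m$ are fixed. Until Section 5, $X$ is a finite subset of $\{x\in\mathbb{Z}_+^n: Ax\le b\}$ that contains the origin, and the seed $\pi^Tx\le\pi_0$ is valid for $X$, with $\pi$ and $\pi_0$ integral. The seed is *tight* if some point of $X$ satisfies it at equality. We write $B$ for the box $\{z\in\mathbb{R}^m:0\le z\le b\}$. A *fractional point* of a function is a point at which its value is not an integer. Running times count arithmetic operations and comparisons.

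## 2 Literature Review

This section recalls the framework and the constructions closest to ours.

### 2.1 Superadditive lifting

The *exact lifting function* of the seed is

$$\phi(z)=\pi_0-\max\left\{\pi^Tx:\ x\in X,\ Ax\le b-z\right\}\qquad(z\in B).$$

A function $f:B\to\mathbb{R}_+$ is *superadditive* if $f(y)+f(z)\le f(y+z)$ whenever $y,z,y+z\in B$. Such a function is non-decreasing and has $f(0)=0$. For brevity, the unqualified term *lifting function* will mean a superadditive $f:B\to\mathbb{R}_+$ with $f\le\phi$. The zero function is an example. A lifting function $f$ is *non-dominated* if no other lifting function $f'$ satisfies $f'\ge f$.

Let $W\subset B\setminus\{0\}$ be a finite set of new columns, and let

$$X_W=\Big\{(x,y)\in X\times\mathbb{Z}_+^W:\ Ax+\sum_{z\in W}z\,y_z\le b\Big\}.$$

For any lifting function $f$, the inequality

$$\pi^Tx+\sum_{z\in W}f(z)\,y_z\le\pi_0 \tag{1}$$

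is valid for $X_W$. This is *sequence-independent up-lifting*, as developed by Wolsey [15], Gu *et al.* [6] and Atamtürk [2].

### 2.2 Lifting functions for cover inequalities

Consider a 0-1 knapsack with capacity $b$. A set $C$ of $c\ge2$ items, with weights $\ell_1\ge\dots\ge\ell_c$, is a *minimal cover* if its *excess* $\sigma=\ell_1+\dots+\ell_c-b$ satisfies $0<\sigma\le\ell_c$. Here $X$ consists of the feasible 0-1 vectors indexed by $C$, and the seed is the *cover inequality* $\sum_{j\in C}x_j\le c-1$ [3, 14].

The procedure of Balas [3] corresponds to an integer-valued lifting function, which is dominated in general. Gu *et al.* [6] gave a non-dominated one, which typically has sloping pieces.

Letchford and Souli [7] define $\bar a$ by $\sum_h\min\{\ell_h,\bar a\}=b$, and let $C^+$ be the set of items in $C$ that are heavier than $\bar a$. With the help of dummy items, they obtain a half-integral non-dominated function whose fractional points are $\bar a,2\bar a,\dots,(|C^+|-1)\bar a$. When no item in $C$ has weight $\bar a$, they also give a variant, which has one fractional point if $|C^+|$ is even and none if it is odd.

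More recently, Prasad *et al.* [10] found another half-integral non-dominated step function for minimal covers. It requires a condition on the weights, and it is in general fractional on whole intervals.

### 2.3 Other constructions

Superadditive bounds are known for various other seeds (e.g., [6, 8, 9, 11]), and for certain structures with several constraints [17]. There is also a general-purpose one [6], namely $z\mapsto\min_w\{\phi(z+w)-\phi(w)\}$. It is integer-valued in our setting, but it can be dominated.

The closest precursor of our recursion comes from the study of *dual-feasible functions*. There, the only upper bound imposed on a superadditive function $f$ on $[0,b]$ is its value at $b$. Clautiaux *et al.* [4] make such a function non-dominated by keeping it for $z<b/2$, and replacing it with $f(b)/2$ at $b/2$ and with $f(b)-f(b-z)$ for $z>b/2$ (see also [1]). Our procedure extends this idea to many upper bounds, whose reflections interact with one another.

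## 3 The General Procedure and Its Properties

In this section, the number $m$ of constraints is arbitrary. We let $\prec$ denote the lexicographic order on $\mathbb{R}^m$. It is a total order, it is preserved by translations, and $y\le z$ implies $y\preceq z$.

### 3.1 Corners and reflections

We begin by describing $\phi$ with a finite amount of data.

**Definition 1** *A list of pairs $(e_1,v_1),\dots,(e_r,v_r)\in B\times\mathbb{Z}_+$ is a list of* corners *if*

$$\phi(z)=\min\{v_i:\ z\le e_i\}\qquad\text{for all } z\in B.$$

*If $z\in B$ and $z\le e_i$, we call $e_i-z$ a* reflection *of $z$.*

**Remark 1** *The pairs $(b-Ax,\ \pi_0-\pi^Tx)$, for $x\in X$, form a list of corners. For any list of corners, a non-decreasing function $f$ satisfies $f\le\phi$ if and only if $f(e_i)\le v_i$ for all $i$.*

Fix a list of $r$ corners. A *chain* is a sequence $z_0\prec z_1\prec\dots\prec z_k$ in $B$, with $k\ge0$, in which each point after the first is a reflection of its predecessor.

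**Lemma 1** *Every chain has $k\le r$. At most $2^r-1$ points are the start of a chain that ends at one of the points $e_i/2$.*

**Proof.** We have

$$z_0+z_1\prec z_1+z_2\prec\dots\prec z_{k-1}+z_k\prec 2z_k.$$

The first $k$ of these vectors belong to $\{e_1,\dots,e_r\}$, so $k\le r$. If $2z_k$ does too, the $k+1$ vectors form a non-empty subset of $\{e_1,\dots,e_r\}$. From this subset one can recover $z_k,z_{k-1},\dots,z_0$ in turn. □

### 3.2 The procedure

Let $f$ be any lifting function. We set $g(0)=0$ and, for $z\in B\setminus\{0\}$,

$$g(z)=\min_{i:\ z\le e_i}\ \begin{cases} v_i-f(e_i-z) & \text{if } e_i-z\prec z,\\ v_i/2 & \text{if } e_i-z=z,\\ v_i-g(e_i-z) & \text{if } e_i-z\succ z.\end{cases} \tag{2}$$

The recursive calls follow chains, so $g$ is well defined by Lemma 1. Informally, heavier columns choose their coefficients first, while leaving each lighter column at least its old coefficient.

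The recursion looks only at pairs of columns that add up to a corner, and it makes no attempt to enforce superadditivity. The following theorem shows that superadditivity holds nonetheless.

**Theorem 1** *Let $f$ be a lifting function, and let $g$ be given by (2).*

*(a) The function $g$ is a non-dominated lifting function, and $g\ge f$.*

*(b) If $f$ is integer-valued (for instance, if $f=0$), then $g$ is half-integral and has at most $2^r-1$ fractional points. It has none unless $g(e_i/2)=v_i/2$ for some $i$ with $v_i$ odd.*

**Proof.** The main step is the following claim. Let $k\ge0$, let $y_0\in B$, and let $y_1,\dots,y_k\in B\setminus\{0\}$. Then

$$y_0+y_1+\dots+y_k=e_i\quad\Longrightarrow\quad f(y_0)+\sum_{j=1}^k g(y_j)\le v_i. \tag{3}$$

Suppose that (3) fails. Take a counterexample with $k$ as small as possible and, subject to this, with $e_i$ lexicographically as large as possible. Since $f(e_i)\le v_i$, we have $k\ge1$. Number the points so that $y_1\preceq y_j$ for $j=2,\dots,k$, and let

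$$w=e_i-y_1=y_0+\sum_{j=2}^k y_j,\qquad V=f(y_0)+\sum_{j=2}^k g(y_j).$$

Thus $g(y_1)+V>v_i$. Note that $y_1\preceq y_2\preceq w$ if $k\ge2$. There are three cases.

1. $w\prec y_1$. Then $k=1$ and $w=y_0$. So (2) gives $g(y_1)\le v_i-f(y_0)=v_i-V$, a contradiction.

2. $w=y_1$. Then either $k=1$ and $y_0=y_1$, or $k=2$, $y_0=0$ and $y_2=y_1$. So $V$ equals $f(y_1)$ or $g(y_1)$. Now $f(y_1)\le v_i/2$ by superadditivity, and $g(y_1)\le v_i/2$ by (2). This is again a contradiction.

3. $w\succ y_1$. Then (2) gives $g(y_1)\le v_i-g(w)$, and so $g(w)<V$. Let $i'$ attain the minimum in (2) for $w$, and let $w'=e_{i'}-w$.

   If $w'\prec w$, then
   $$v_{i'}=f(w')+g(w)<f(w')+V\le f(y_0+w')+\sum_{j=2}^k g(y_j).$$
   This is a counterexample with a smaller value of $k$.

   If $w'\succeq w$, then $v_{i'}=g(w')+g(w)<g(w')+V$. Replacing $y_1$ with $w'$ therefore gives a counterexample with the same $k$, and with $e_{i'}=w+w'\succ w+y_1=e_i$. Both outcomes contradict our choice.

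This proves (3). Now take any $z\in B\setminus\{0\}$, let $i$ attain the minimum in (2), and let $w=e_i-z$. Then either $g(z)=v_i-f(w)$, or $w\ne0$ and $g(z)=v_i-g(w)$. Suppose that $z=y_0+\dots+y_k$, with the $y_j$ as in the claim. We apply (3), after adding $w$ to $y_0$ in the first case, and after appending $w$ as a further point in the second. Since $f$ is superadditive, we obtain in both cases

$$f(y_0)+\sum_{j=1}^k g(y_j)\le g(z).$$

With $k=0$, this shows that $g\ge f\ge0$. With $k=2$ and $y_0=0$, it shows that $g$ is superadditive, and hence non-decreasing. Moreover, $g(e_j)\le v_j$ for every $j$, by (2) or because $e_j=0$. So $g$ is a lifting function, by Remark 1.

For $z$, $i$ and $w$ as above, we now have $v_i\le g(z)+g(w)\le g(e_i)\le v_i$. That is,

$$g(z)+g(e_i-z)=v_i. \tag{4}$$

Any lifting function $g'\ge g$ therefore satisfies $g'(z)\le v_i-g'(w)\le v_i-g(w)=g(z)$. This proves (a).

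For (b), start at any $z_0\ne0$ and choose an index that attains the minimum in (2). If the third line of (2) applies to that index, move to the corresponding reflection and repeat. This produces a chain $z_0\prec\dots\prec z_k$ such that $g(z_0)-(-1)^kg(z_k)$ is an integer. The value $g(z_k)$ is given by one of the first two lines of (2). It is therefore an integer, unless $z_k=e_i/2$ and $g(z_k)=v_i/2$ for some $i$ with $v_i$ odd. Lemma 1 completes the proof. □

The bound on the number of fractional points does not depend on the magnitudes of the entries of $A$ and $b$, which need not even be rational.

**Example 1.** Let $X$ be the 0-1 knapsack set with weights $(23,14,14,4,4)$ and capacity $b=30$. The seed

$$3x_1+2x_2+2x_3+x_4+x_5\le4$$

defines a facet. (It appears in [7] with other weights.) As corners we can take $(8,0)$, $(12,1)$, $(22,2)$, $(26,3)$ and $(30,4)$. The function $\phi$ is not superadditive, since $\phi(13)=2$ and $\phi(26)=3$. Let $f=0$. For $z>15$, only the first line of (2) applies, so $g(z)=\phi(z)$. Then

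$$\begin{aligned} g(13)&=\min\{2,\ 3/2,\ 4-g(17)\}=3/2,\\ g(9)&=\min\{1,\ 2-g(13),\ 3-g(17),\ 4-g(21)\}=1/2.\end{aligned}$$

We will see that there are no other fractional points. □

### 3.3 Two consequences

The first consequence is a test for non-domination, which we will need in Section 4. Symmetry conditions of this type are familiar for cut-generating functions and dual-feasible functions [1, 5, 16].

**Corollary 1** *A lifting function $f$ is non-dominated if and only if, for each $z\in B\setminus\{0\}$, there is an $i$ such that $z\le e_i$ and $f(z)+f(e_i-z)=v_i$.*

**Proof.** If $f$ is non-dominated, then $g=f$ in Theorem 1, and (4) applies. The converse is the argument given after (4). □

A non-dominated function need not yield a facet for a given set of new columns. Ours does when $f=0$ and the relevant reflections are present.

**Proposition 1** *Suppose that $\operatorname{conv}(X)$ is full-dimensional, that the seed defines a facet of it, and that each corner comes from a point of $X$ as in Remark 1. Let $g$ be obtained from $f=0$. Suppose also that, for each $z\in W$, the minimum in (2) is attained by an index $i$ with $e_i-z\preceq z$ or $e_i-z\in W$. Then (1), with $g$ in place of $f$, defines a facet of $\operatorname{conv}(X_W)$.*

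**Proof.** The seed provides $n$ affinely independent points with $y=0$ that satisfy the inequality at equality. For each $z\in W$, take the point of $X$ that gives the corner $i$. According to which line of (2) applies, extend it by setting $y_z=1$, or $y_z=2$, or $y_z=y_{e_i-z}=1$. The resulting points lie in $X_W$ and also give equality. When $W$ is ordered by $\prec$, their $y$-parts form a non-singular triangular matrix. So we have $n+|W|$ affinely independent points. □

In particular, the condition on $W$ holds if $A$ and $b$ are integral and $W$ consists of all non-zero integer points of $B$. The facet is then half-integral, even though the new variables are general integers.

**Example 1 (cont.)** The set $W=\{9,13\}$ meets the condition, and we obtain the facet-defining inequality

$$3x_1+2x_2+2x_3+x_4+x_5+\tfrac12y_9+\tfrac32y_{13}\le4.\qquad\square$$

## 4 The Case of a Single Constraint

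In this section, $m=1$, the seed is tight, and $\pi_0\ge1$. For every integer $h\ge1$, we let

$$e_h=\max\{z\in[0,b]:\ \phi(z)\le h-1\}.$$

This sequence is non-decreasing, and $e_h=b$ for $h>\pi_0$. We use the corners $(e_h,h-1)$ for $h=1,\dots,\pi_0+1$. For a 0-1 knapsack set, they can be found in $O(n\pi_0)$ time by dynamic programming over the values of $\pi^Tx$ (compare [13]). For a minimal cover, we set $\ell_h=0$ for $h>c$, and we have

$$e_h=\ell_1+\dots+\ell_h-\sigma\qquad(h\ge1). \tag{5}$$

### 4.1 A fast implementation

For an integer $h\ge0$, the $h$th *threshold* of a lifting function is the infimum of the points at which its value is at least $h$, or $b$ if there are no such points. Let $s_h$ and $t_h$ be the thresholds of $f$ and $g$, respectively. Then $s_0=t_0=0$, and $s_h=t_h=b$ for $h>\pi_0$. It turns out that the thresholds obey a recursion of the same shape as (2), with the roles of weights and coefficients exchanged.

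**Theorem 2** *Let $f$ be an integer-valued lifting function. For $h=\pi_0,\dots,1$, we have*

$$t_h=\max\Big\{\max_{0\le k<h}(e_{h+k}-s_k),\ \ \frac{e_{2h}}2,\ \ \max_{h<k\le\pi_0}(e_{h+k}-t_k)\Big\}. \tag{6}$$

*Given the corners, the thresholds of $f$ and the values of $f$ at its thresholds, one can compute a complete description of $g$ in $O(\pi_0^2)$ time. Each lifting coefficient can then be found by binary search among the thresholds.*

**Proof.** Let $T$ be the right-hand side of (6). If $t_h+t_k<e_{h+k}$ for some $k\ge0$, then for small $\epsilon>0$ we would have

$$h+k\le g(t_h+\epsilon)+g(t_k+\epsilon)\le g(e_{h+k})\le h+k-1.$$

So $t_h+t_k\ge e_{h+k}$ for all $k\ge0$. Since $s_k\ge t_k$, it follows that $t_h\ge T$.

Suppose that $t_h>T$. By Theorem 1, we can choose $z\in(T,t_h)$ such that $g(z)$ is an integer and $z$ is not of the form $e_i/2$. Then $g(z)\le h-1$. Let $i$ attain the minimum in (2), let $w=e_i-z$, and let $k=i-1-g(z)$. The integer $k$ equals $f(w)$ if $w<z$, and $g(w)$ if $w>z$. Also $i\le h+k$, so that $z+w\le e_{h+k}$.

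- If $w<z$, then $k\le g(z)<h$ and $w\ge s_k$. So $z\le e_{h+k}-s_k$.
- If $w>z$ and $k\le h$, then $2z<e_{2h}$.
- If $w>z$ and $k>h$, then $k\le\pi_0$ and $w\ge t_k$. So $z\le e_{h+k}-t_k$.

Each case gives $z\le T$, a contradiction. This proves (6), which yields all thresholds in $O(\pi_0^2)$ time.

Since $g$ is non-decreasing and has finitely many fractional points, $g(z)=h$ whenever $t_h<z<t_{h+1}$. It remains to evaluate $g$ at the thresholds themselves. We do this with (2), from the largest threshold to the smallest, so that every value of $g$ that is needed is already known. The reflections of a given point are sorted, and they can be located among the $s_k$ and $t_k$ by merging. So each evaluation takes $O(\pi_0)$ time. □

When $f=0$, the first term in (6) is just $e_h$.

**Example 1 (cont.)** From $(e_1,\dots,e_5)=(8,12,22,26,30)$, we get $t_4=26$, $t_3=22$, $t_2=e_4/2=13$ and $t_1=e_3-t_2=9$. So $g$ takes the values $0,1,2,3,4$ on $[0,9)$, $(9,13)$, $(13,22]$, $(22,26]$ and $(26,30]$, respectively. □

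### 4.2 The number of fractional points

With one constraint, the worst case can be determined exactly.

**Proposition 2** *If $f$ is integer-valued, then $g$ has at most $\lceil\pi_0/2\rceil$ fractional points. For every $\pi_0\ge1$, there is a minimal cover inequality with right-hand side $\pi_0$ for which every non-dominated lifting function has at least $\lceil\pi_0/2\rceil$ fractional points.*

**Proof.** If $z>b/2$, only the first line of (2) applies, and $g(z)$ is an integer. If $z\le b/2$, then $g(z)\le g(b)/2\le\pi_0/2$. The interval $[0,\pi_0/2]$ contains $\lceil\pi_0/2\rceil$ odd multiples of $1/2$. Each is attained at most once, since otherwise $g$ would be fractional on a whole interval.

For the second statement, let $c=\pi_0+1$ and $d=\lfloor c/2\rfloor+1$. Take $d$ items of weight $d+1$ and $c-d$ items of weight $d$, and let $b=cd$. This is a minimal cover with excess $d$. By (5), we have $e_h<hd$ for $1\le h<d$, and $e_h=hd$ for $d\le h\le c$.

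Let $u$ be a non-dominated lifting function. Since $c\ge2d-2$, every $h\in\{1,\dots,c\}$ has a multiple $kh$ in $[d,c]$. Then $k\,u(hd)\le u(e_{kh})\le kh-1$, and so $u(hd)<h$.

Now let $1\le h<d$. By Corollary 1, there is an $i\le c$ with $e_i\ge hd$ and $u(hd)=i-1-u(e_i-hd)$. Since $e_h<hd$, we have $i>h$. Hence

$$u(e_i-hd)\le u\big((i-h)d\big)<i-h,$$

which gives $u(hd)>h-1$. So $u$ is fractional at $d,2d,\dots,(d-1)d$, and $d-1=\lceil\pi_0/2\rceil$. □

Note that these unavoidable fractional points are integers, and so they can occur as item weights.

### 4.3 Covers that need no fractional point

The variant in [7] shows that some minimal covers have an integer-valued non-dominated lifting function. We now determine all covers that do. For an integer $q\ge1$, let

$$\alpha_q=e_{2q+1}-\tfrac12e_{2q+2},\qquad\beta_q=e_{2q+1}-\tfrac12e_{2q}.$$

**Theorem 3** *A minimal cover inequality has an integer-valued non-dominated lifting function on $[0,b]$ if and only if either $\ell_1-\ell_2\ge\sigma$, or there is an integer $q$ such that*

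$$1\le q<c/2,\qquad \beta_q>e_{q+1},\qquad k\alpha_q>e_{kq}\quad(k=2,\dots,\lceil c/q\rceil). \tag{7}$$

*This can be checked in $O(c\log c)$ time.*

To prove this, we borrow the idea of dummy items from [7]. The next lemma says that (7) holds exactly when one can add unlimited copies of two dummy items, with weights $\alpha_q,\beta_q$ and coefficients $q,q+1$.

**Lemma 2** *An integer $q\ge1$ satisfies (7) if and only if*

$$i\alpha_q+j\beta_q>e_{iq+j(q+1)}\qquad\text{for all }(i,j)\in\mathbb{Z}_+^2\setminus\{(0,0)\}. \tag{8}$$

**Proof.** Let $\eta=\ell_{2q+1}-\ell_{2q+2}$ and $\delta=\beta_q-\alpha_q=(\ell_{2q+1}+\ell_{2q+2})/2$. By (5),

$$2\alpha_q-e_{2q}=2\beta_q-e_{2q+2}=\eta,\qquad\alpha_q+\beta_q-e_{2q+1}=\eta/2.$$

If (8) holds, then $\eta>0$. This forces $q<c/2$, and the rest of (7) is part of (8).

Conversely, suppose that (7) holds. Since $e_h=b$ for $h\ge c$, we have $k\alpha_q>e_{kq}$ for all $k\ge2$. Let $k=i+j$. For $k=1$, we have $\beta_q>e_{q+1}$ and $\alpha_q=\beta_q-\delta>e_{q+1}-\ell_{q+1}=e_q$. For $k=2$, each of the three inequalities is equivalent to $2\alpha_q>e_{2q}$. For $k\ge3$, we have $kq\ge2q+1$, and so

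$$e_{kq+j}\le e_{kq}+j\ell_{2q+2}<k\alpha_q+j\delta=i\alpha_q+j\beta_q.\qquad\square$$

**Proof of Theorem 3.** By (5), the sequence $(e_h)$ is concave. That is,

$$e_i+e_j-e_h\le e_{i+j-h}\qquad\text{whenever }1\le i\le h\le j. \tag{9}$$

For $p\ge1$, let $z_p=e_{2p}/2$, which is positive. From (9) we get $z_p+z_q\le e_{p+q}$. In particular, $z_q\le\alpha_q\le b$ and $z_{q+1}\le\beta_q\le b$.

*Sufficiency.* By Theorem 1(b), it is enough to find an integer-valued $f$ for which $g(z_p)\le p-1$ for all $p\ge1$. If $\ell_1-\ell_2\ge\sigma$, then

$$2e_p-e_{2p}=\sum_{h=1}^p(\ell_h-\ell_{p+h})-\sigma\ge0.$$

So $z_p\le e_p$, and we can take $f=0$. If instead (7) holds, let

$$f(z)=\max\left\{iq+j(q+1):\ i\alpha_q+j\beta_q\le z,\ (i,j)\in\mathbb{Z}_+^2\right\}.$$

This function is superadditive, and (8) gives $f(e_h)\le h-1$ for all $h$. So it is a lifting function, and we have $g(\alpha_q)\ge q$ and $g(\beta_q)\ge q+1$. Moreover,

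$$\begin{aligned} z_p+\beta_q&=z_p+z_q+\ell_{2q+1}\le e_{p+q}+\ell_{2q+1}\le e_{p+q+1} &&\text{if } p\le q,\\ z_p+\alpha_q&=z_p+z_{q+1}-\ell_{2q+2}\le e_{p+q+1}-\ell_{2q+2}\le e_{p+q} &&\text{if } p>q.\end{aligned}$$

In both cases, superadditivity gives $g(z_p)\le p-1$.

*Necessity.* Let $u$ be an integer-valued non-dominated lifting function. We use two facts.

(F1) If $0<z\le b$ and $u(z)\le h-1$, there is an integer $j\ge0$ such that $z\le e_{h+j}$ and $u(e_{h+j}-z)\ge j$. To see this, take $i$ from Corollary 1, let $j=u(e_i-z)$, and note that $i\le h+j$.

(F2) If $u(w)\ge j$ and $u(y)\ge k$, where $j+k\ge1$, then $w+y>e_{j+k}$. This follows from superadditivity and $u(e_{j+k})<j+k$.

Say that $k$ *blocks* $p$ if $z_p\le e_{p+k}$ and $u(e_{p+k}-z_p)\ge k$. Since $2u(z_p)\le2p-1$ and $u$ is integer-valued, we have $u(z_p)\le p-1$. So $p$ does not block itself, but, by (F1), some $k\ge0$ blocks it. Also, $0$ blocks $c$.

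Let $q\ge0$ be the smallest integer such that $q+1$ is blocked by some $k\le q$. If $q=0$, then $z_1\le e_1$, which means that $\ell_1-\ell_2\ge\sigma$. Otherwise, $q$ is blocked by some $k'\ge q+1$. The points

$$y=e_{q+1+k}-z_{q+1},\qquad y'=e_{q+k'}-z_q$$

then satisfy $u(y)\ge k$ and $u(y')\ge k'$.

Suppose that $u(\alpha_q)\le q-1$. By (F1), there is a $j\ge0$ such that $w=e_{q+j}-\alpha_q$ satisfies $u(w)\ge j$. Using (9) and $\alpha_q\ge z_q$, we get

$$\begin{aligned} w+y&=e_{q+j}+e_{q+1+k}-e_{2q+1}\le e_{j+k} &&\text{if } j>q,\\ w+y'&\le e_{q+j}+e_{q+k'}-e_{2q}\le e_{j+k'} &&\text{if } j\le q.\end{aligned}$$

This contradicts (F2). So $u(\alpha_q)\ge q$.

Suppose next that $u(\beta_q)\le q$. By (F1), there is a $j\ge0$ such that $w=e_{q+1+j}-\beta_q$ satisfies $u(w)\ge j$. Using (9) and $\beta_q\ge z_{q+1}$, we get

$$\begin{aligned} w+y&\le e_{q+1+j}+e_{q+1+k}-e_{2q+2}\le e_{j+k} &&\text{if } j>q,\\ w+y'&=e_{q+1+j}+e_{q+k'}-e_{2q+1}\le e_{j+k'} &&\text{if } j\le q.\end{aligned}$$

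This again contradicts (F2). So $u(\beta_q)\ge q+1$. Since $u$ is superadditive and $u(e_h)<h$ for all $h$, condition (8) follows, and hence so does (7).

Finally, the total number of inequalities to be checked is $O\big(\sum_{q<c}c/q\big)=O(c\log c)$. □

For instance, if all items in the cover have the same weight, fractional points can be avoided if and only if $c$ is odd. In general, however, the parity of $|C^+|$ does not settle the matter.

**Example 2.** Consider the minimal cover with weights $(5,5,5,5,4)$ and $b=21$, and the one with weights $(5,5,5,5,3)$ and $b=20$. Both have $\sigma=3$, $\bar a=17/4$ and $|C^+|=4$. So the non-dominated functions in [7] have fractional points in both cases. For the first cover, $q=2$ satisfies (7), with $\alpha_2=10.5$ and $\beta_2=12.5>12=e_3$. Hence an integer-valued non-dominated function exists. For the second cover, $q=2$ fails because $\beta_2=11.5<e_3$, and $q=1$ fails because $\ell_3=\ell_4$. Hence no such function exists. □

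## 5 Continuous Variables and Down-Lifting

Suppose now that $m=1$ and the seed is tight, but allow $X$ to be a finite union of polytopes in $\{x\in\mathbb{R}_+^n:Ax\le b\}$ that contains the origin. This includes bounded mixed-integer packing sets. The coefficients of the seed may now be arbitrary real numbers.

The function $\phi$ is then non-decreasing and *piecewise linear*, with $\phi(0)=0$. By piecewise linear we mean affine between finitely many breakpoints, with jumps allowed. We can no longer expect integrality. However, Theorem 1 implies that a step function can be approximated without introducing ramps, and in this form it does extend.

**Theorem 4** *Let $\phi:[0,b]\to\mathbb{R}$ be non-decreasing and piecewise linear, with $\phi(0)=0$. Then there is a non-dominated lifting function that is piecewise linear, and each of whose slopes is a slope of $\phi$.*

**Proof.** Let $0=d_0<\dots<d_K=b$ be the breakpoints of $\phi$. Set $g(0)=0$, and $g=\phi$ on $(b/2,b]$. Partition $(0,b/2]$ into *stages*, namely the intervals $(d_{i-1}/2,d_i/2)$ and the singletons $\{d_i/2\}$, for $i=1,\dots,K$. We treat the stages from right to left. Given a stage $Z$, let $R$ be the part of $[0,b]$ to its right, and define

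$$g(z)=\min\Big\{\phi(z),\ \ \frac{\phi(2z)}2,\ \ \inf_{w\in R,\ w\le b-z}\big(\phi(z+w)-g(w)\big)\Big\}\qquad(z\in Z). \tag{10}$$

An empty infimum is taken to be $+\infty$.

First, we deal with the slopes. Assume inductively that $g$ has the required form on $R$, and let $P$ consist of its breakpoints there, together with the endpoints of $R$. We may assume that $Z$ is an open interval. Delete from $Z$ the points $d_i-\rho$ with $\rho\in P$, and let $J$ be one of the open intervals that remain. As $z$ ranges over $J$, the points $\rho\in P$ and $d_i-z$ stay distinct and keep their order. Between consecutive ones, $\phi(z+w)-g(w)$ is affine in $w$.

The infimum in (10) is therefore the minimum of a fixed finite list of values and one-sided limits, taken at $w=\rho$ or at $w=d_i-z$. Up to an additive constant, each entry of the list is $\phi(z+\rho)$ or $-g(d_i-z)$. So it is affine on $J$, and its slope is a slope of $\phi$. The first two terms in (10) also have only slopes of $\phi$. Hence $g$ has the required form on $Z$.

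Next, we claim that

$$g(z)+g(w)\le\phi(z+w)\qquad(z,w\ge0,\ z+w\le b). \tag{11}$$

This holds by construction unless $z$ and $w$ lie in the same stage. In that case, $\phi$ is affine between $2z$ and $2w$, and so $g(z)+g(w)\le\phi(2z)/2+\phi(2w)/2=\phi(z+w)$.

The construction also shows that, for all $z>0$ and $\epsilon>0$, there is a $w\in\{0\}\cup[z,b-z]$ with

$$g(z)+g(w)\ge\phi(z+w)-\epsilon. \tag{12}$$

Since $g(w)\le\phi(w)\le\phi(z+w)$, this implies that $g\ge0$.

To prove superadditivity, fix $y\in(0,b]$, and call $z\in[0,b-y]$ *bad* if $g(y)+g(z)>g(y+z)$. If bad points exist, choose a bad $z$ such that $y+z$ exceeds their supremum. Apply (12) to $y+z$. The resulting $w$ is either zero or at least $y+z$, so it is not bad. Using (11), we get

$$g(y)+g(z)+g(w)\le g(y+w)+g(z)\le\phi(y+z+w)\le g(y+z)+g(w)+\epsilon.$$

Since $\epsilon$ is arbitrary, $z$ is not bad after all. So $g$ is a lifting function.

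Finally, if $g'\ge g$ is a lifting function, then (12) gives $g'(z)\le\phi(z+w)-g(w)\le g(z)+\epsilon$ for every $\epsilon>0$. Hence $g$ is non-dominated. □

We close by showing that the restriction to up-lifting matters. In down-lifting, variables that were fixed at one are released, which frees some capacity $z\ge0$. For a minimal cover, this raises the maximum of the left-hand side by $\psi(z)$, where $\psi(z)=1$ if $z\ge\sigma$, and $\psi(z)=0$ otherwise. Sequence-independent down-lifting uses a subadditive function $u\ge\psi$ on $[0,\infty)$, and smaller functions are stronger. (See [12] for a survey of lifting in general.)

**Proposition 3** *For a minimal cover, no non-dominated subadditive down-lifting function on $[0,\infty)$ is integer-valued almost everywhere.*

**Proof.** Let $u$ be non-dominated. The function $z\mapsto\inf_{y\ge z}u(y)$ is subadditive and lies between $\psi$ and $u$. So it equals $u$, and $u$ is non-decreasing. For $z>0$, subadditivity gives $u(z)\ge1/\lceil\sigma/z\rceil>0$. If $u$ were integer-valued almost everywhere, we would therefore have $u(z)\ge1$ for all $z>0$. But then $u$ would be dominated by $\min\{z/\sigma,1\}$. □
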